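# A MARTINGALE CHARACTERIZATION OF HEDGING COSTS WITH DISTINCT INITIAL AND MAINTENANCE MARGINS

Claude

*Autonomous unpublished manuscript*

We study the cost of financing a consumption plan or contingent claim in a Brownian market with bounded, nondegenerate coefficients. The maintenance margin is tested against current wealth, and the initial margin against a nondecreasing functional of the history of wealth. The cost is shown to be a supremum of optimal stopping values under fictitious state prices. This contains the formula of Cuoco and Liu (2000) for equal margins and covers costs that are not convex. When the functional is the high-water mark of wealth, a cheapest hedge exists whenever the cost is finite. For this rule and positive margins, an optimal consumption plan exists for generic weights on a sublinear utility that is finite at zero. With constant coefficients and the rule matched to a long margin account, hedging a call reduces to the frictionless replication of a payoff that depends on the running maximum of its own price.

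KEY WORDS: initial margin, maintenance margin, superreplication, path-dependent constraints, optimal stopping, backward stochastic differential equations

## 1. INTRODUCTION

A margin account is subject to two requirements. The initial margin governs the extension of new credit, while the lower maintenance margin determines when existing credit must be repaid. For long stock positions in the United States the rates are 50 and 25 percent. An investor who has suffered losses may therefore keep a loan that he could not obtain afresh. Under Regulation T the broker records this entitlement in a special memorandum account, which is credited when prices rise and is not debited when they fall (see Fortune 2000 for a survey of margin practice). What the investor may hold today thus depends on how wealthy he has been.

Cuoco and Liu (2000) study margin requirements together with different borrowing and lending rates and the loss of interest on short sales. Their Theorem 1, on which their results on consumption and option hedging rest, expresses the cost of a plan as the supremum of its prices in a family of frictionless economies. They take the two margins to be equal, and their footnote 2 identifies path dependence as the obstacle to separating them.

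This paper extends their theorem to distinct margins. The initial margin may be tested against any nondecreasing functional of past wealth that is adapted and locally bounded. No continuity, convexity, or Markov structure is required of the functional. The cost is then a supremum of values of *cancellable* contracts (Theorem 1). Some change in the form of the result is unavoidable: the cost need not be convex in the claim, and is then not a supremum of linear prices (Proposition 2).

The leading example is the high-water mark of wealth. It reproduces the special memorandum account for long positions, up to a convention on interest and dividends described in Section 2. For this rule a cheapest hedge exists whenever the cost is finite, and the cost is a limit of solutions to backward equations driven by their own running maximum (Theorem 2). With positive margins, this yields an optimal consumption policy for generic utility weights, though not necessarily for a prescribed weight (Theorem 3). Finally, with constant coefficients we identify a cheapest hedge for a call option and determine exactly when the initial margin adds to its cost (Theorem 4).

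The closest earlier results are the dual formulas of Cvitanić and Karatzas (1993) and Cuoco and Liu (2000), and their counterparts for semimartingales (Föllmer and Kramkov 1997) and for constrained backward equations (Cvitanić, Karatzas, and Soner 1998; Bouchard, Possamaï, and Tan 2016). All of these concern convex constraints. Peng (1999) constructs minimal supersolutions without convexity, but for constraints on current wealth and holdings. The drawdown constraint of Grossman and Zhou (1993) involves the running maximum with the opposite sign, and is convex. The stochastic target method of Soner and Touzi (2002) leads to differential equations in Markovian models. Bielecki, Cialenco, and Rutkowski (2018) discuss history-dependent valuation problems that classical backward equations cannot address. Backward equations with memory are well posed for small horizons or Lipschitz constants and can be ill posed otherwise (Delong and Imkeller 2010; see Delong 2010 for financial applications). We know of no earlier martingale formula for the constraints considered here.

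Section 2 sets out the model. Section 3 treats hedging costs, Section 4 consumption, and Section 5 the call option. Section 6 records extensions and Section 7 concludes. The longer proofs for Sections 3 and 4 are in the Appendix.

## 2. THE ECONOMIC SETTING

Apart from the margin rule, the model is that of Cuoco and Liu (2000).

*Information Structure.* Let $w$ be an $n$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$, with augmented filtration $(\mathcal F_t)_{t\le T}$ and $\mathcal F=\mathcal F_T$. Processes are progressively measurable. Stopping times take values in $[0,T]$ unless stated otherwise, and $\mathrm E_\tau$ denotes expectation given $\mathcal F_\tau$. We write $\bar y_t=\sup_{s\le t}y_s$. The space $\mathcal S^2$ consists of the continuous processes with $\sup_t|y_t|\in L^2$. The letter $C$ denotes constants that may change from line to line.

*Securities Market.* The lending and borrowing rates satisfy $0\le r\le R$. There are $n$ stocks with expected returns $\mu$ and volatility matrix $\sigma$. The processes $r,R,\mu,\sigma,\sigma^{-1}$ are bounded.

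*Consumption Space.* A *plan* $(c,X)$ consists of a process $c\ge0$ with $\int_0^Tc_t\,dt<\infty$ and a finite random variable $X\ge0$. No moment conditions are imposed.

*Trading Strategies and Margin Requirements.* A strategy is a process $\theta$ of amounts held in the stocks, with $\int_0^T|\theta_t|^2dt<\infty$. Wealth evolves according to

$$dW_t=\big(f(t,W_t,\theta_t)-c_t\big)\,dt+\theta_t^\top\sigma_t\,dw_t,\tag{1}$$

where $f(t,x,\theta)=r_tx+\theta^\top(\mu_t-r_t\mathbf 1)+G(t,x,\theta)$ and

$$G(t,x,\theta)=-r_t(1+\iota\lambda_-)\sum_i\theta_i^--(R_t-r_t)\Big(x-\sum_i\theta_i^+-\iota\lambda_-\sum_i\theta_i^-\Big)^-.\tag{2}$$

Here $\lambda_\pm\ge0$ are the maintenance margins on long and short positions, and $\iota\in[0,1]$ is the fraction of the short margin held in cash. The function $G$ is nonpositive, concave, positively homogeneous, and uniformly Lipschitz in $(x,\theta)$. Both $G$ and $f$ are nondecreasing in $x$.

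Let $\Lambda_\pm\ge\lambda_\pm$ be the initial margins, with $\Lambda_+\le1$, and put

$$\ell(\theta)=\sum_i(\lambda_+\theta_i^++\lambda_-\theta_i^-),\qquad L(\theta)=\sum_i(\Lambda_+\theta_i^++\Lambda_-\theta_i^-).$$

For a constant $\rho\in[0,1]$, the margin rule is

$$\ell(\theta_t)\le W_t,\qquad L(\theta_t)\le(1-\rho)W_t+\rho M_t(W)\qquad(dt\times P)\text{-a.e.}\tag{3}$$

The *reference level* $M_t(y)$ is a real number defined for each càdlàg path $y$. It may depend on $\omega$ and on the plan being financed.

**ASSUMPTION 1.** *If $y\le y'$ on $[0,t]$, then $M_t(y)\le M_t(y')$. For each adapted càdlàg process $y$, the process $M(y)$ is progressively measurable, and it is bounded if $y$ is bounded.*

Examples include wealth at the previous close, a moving average of wealth, and the largest wealth over a recent period. Our main example is the *high-water mark* net of withdrawals,

$$M_t(y)=\sup_{s\le t}\Big(y_s-\int_s^tc_u\,du\Big).\tag{4}$$

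To see how (4) arises, consider a long account with debit balance $B=\sum_i\theta_i-W$. Its equity in excess of the initial margin is $(1-\Lambda_+)W-\Lambda_+B$. The memorandum balance $A$ starts at this excess and is raised whenever it would fall below it. Otherwise $A$ ignores price changes. It falls by $\Lambda_+$ per dollar of purchases, rises by $\Lambda_+$ per dollar of sales, and falls one for one with withdrawals.

Suppose that interest and dividends are booked like purchases and sales. Then $(A+\Lambda_+B)/(1-\Lambda_+)$ decreases at rate $c$ and is pushed up just enough to stay above $W$, so it equals (4). The requirement $A\ge0$ is the second inequality in (3) with $\rho=1-\Lambda_+$. Brokers book interest and dividends somewhat differently, and for short positions (3)–(4) is a stylized rule.

A strategy *finances* $(c,X)$ if (1) and (3) hold and $W_T\ge X$. The *cost* $\Pi(c,X)\in[0,\infty]$ is the infimum of $W_0$ over such strategies. Raising the wealth path preserves (3), so free disposal of wealth would not change the cost.

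## 3. COST OF HEDGING CONTINGENT CLAIMS

Define

$$\phi(x,\theta,m)=(\ell(\theta)-x)^++\big(L(\theta)-(1-\rho)x-\rho m\big)^+,\qquad\Gamma=\{\phi=0\}.$$

The function $\phi$ is convex, Lipschitz, and nonincreasing in $x$ and $m$. Rule (3) says that $(W,\theta,M(W))\in\Gamma$.

Let $\mathcal N$ be the set of bounded processes $\eta=(\nu,\alpha,\gamma)$ with values in $\mathbb R^n\times\mathbb R_+\times\mathbb R_+$ such that

$$G(t,x,\theta)\le\theta^\top\nu_t+\alpha_tx+\gamma_tm\qquad\text{for all }(x,\theta,m)\in\Gamma.\tag{5}$$

Since $G\le0$, we have $0\in\mathcal N$.

**PROPOSITION 1.** *There is a countable subset of $\mathcal N$ over which the infimum of the right-hand side of (5) equals $G(t,x,\theta)$ on $\Gamma$ and $-\infty$ off $\Gamma$.*

*Proof.* For each positive integer $k$, the function $G-k\phi$ is the minimum of finitely many linear forms in $(x,\theta,m)$. Their coefficients are bounded processes, and those of $x$ and $m$ are nonnegative. Each form dominates $G$ on $\Gamma$. Collect these forms for all $k$. □

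For $\eta\in\mathcal N$, let $\xi^\eta$ solve

$$d\xi^\eta_t=-\xi^\eta_t\Big[(r_t+\alpha_t)\,dt+\big(\sigma_t^{-1}(\mu_t+\nu_t-r_t\mathbf 1)\big)^\top dw_t\Big],\qquad\xi^\eta_0=1.$$

This is a positive supermartingale whose supremum has all moments. If $dY=a\,dt+\theta^\top\sigma\,dw$, then $\xi^\eta Y$ has drift

$$\xi^\eta\big[a-(r+\alpha)Y-\theta^\top(\mu+\nu-r\mathbf 1)\big].\tag{6}$$

Let $\mathcal B(X)$ be the set of bounded adapted càdlàg processes $y$ with $y_T\le X$.

**THEOREM 1.** *Under Assumption 1, every plan satisfies*

$$\Pi(c,X)=\sup_{y\in\mathcal B(X)}\ \sup_{\eta\in\mathcal N}\ \inf_\tau\ \mathrm E\Big[\int_0^\tau\xi^\eta_t\big(c_t-\gamma_tM_t(y)\big)\,dt+\xi^\eta_\tau y_\tau\Big],\tag{7}$$

*where the infimum is over stopping times and both sides may be infinite.*

*Proof.* See the Appendix. □

The infimum in (7) is the price of a cancellable contract, in the sense of Kifer (2000), in a frictionless economy with state-price density $\xi^\eta$. The seller pays $c$, receives the shadow rent $\gamma M(y)$ on his credit line, and may cancel by paying $y$. A higher $y$ makes cancellation more expensive but also increases the rent.

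REMARK 1. Let $\Lambda_\pm=\lambda_\pm$ and $\rho=0$. Then (5) means that $\gamma=0$ and $\alpha\ge\tilde g_K(\nu)$, in the notation of Cuoco and Liu. Taking $\tau=T$ bounds (7) above by $\sup_\eta\mathrm E[\int_0^T\xi^\eta c\,dt+\xi^\eta_TX]$. Taking $y_t=k(1+T-t)$ for $t<T$ and $y_T=X\wedge k$, and letting $k\to\infty$, gives the opposite bound. Thus (7) reduces to their Theorem 1.

For the high-water mark we can say more. The tool is the backward equation

$$dU_t=F(t,U_t,\theta_t,\bar U_t)\,dt+\theta_t^\top\sigma_t\,dw_t,\qquad U_T=\Phi(\bar U_T).\tag{8}$$

Monotonicity makes it well posed on any horizon.

**LEMMA 1.** *Let the random functions $F(t,x,\theta,m)$ and $\Phi(m)$ be uniformly Lipschitz in $(x,\theta,m)$, with $F(\cdot,0,0,0)$ and $\Phi(0)$ square integrable. Suppose that $F$ is progressively measurable and nondecreasing in $m$, and that $\Phi$ is nonincreasing.*

(a) *Equation (8) has a unique solution with $U\in\mathcal S^2$ and $\theta\in L^2(dt\times P)$.*

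(b) *Let $dU'=a'dt+\theta'^\top\sigma\,dw$, with $\sup_t(U'_t)^-\in L^2$. Suppose that $a'\le F(t,U',\theta',\bar U')+e$ and $U'_T\ge\Phi(\bar U'_T)-e$ for a nonnegative $e\in L^2$. Then*

$$\big\|\sup_t(\bar U_t-\bar U'_t)^+\big\|_2\le C\|e\|_2,$$

*where $C$ depends only on $T$, the Lipschitz constant, and the bound on $\sigma^{-1}$. In particular, $\bar U\le\bar U'$ if $e=0$.*

*Proof.* See the Appendix. □

Given bounded plans $(c^k,X^k)$ increasing to $(c,X)$, put $I^k_t=\int_0^tc^k_s\,ds$. Let $(U^k,\theta^k)$ solve (8) with data

$$F^k(t,x,\theta,m)=f(t,x-I^k_t,\theta)-k\phi(x-I^k_t,\theta,m-I^k_t),\qquad\Phi^k=X^k+I^k_T.\tag{9}$$

**THEOREM 2.** *Let $M$ be given by (4).*

(a) *We have $U^k_0\uparrow\Pi(c,X)$.*

(b) *If $\Pi(c,X)<\infty$, the plan can be financed from initial wealth $\Pi(c,X)$.*

(c) *The cost is nondecreasing in the plan and continuous along increasing sequences of plans whose limit is a plan.*

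*Proof.* See the Appendix. □

The next result shows that pooling two accounts can raise their total cost. The reason is that their high-water marks may be reached at different times.

**PROPOSITION 2.** *Let $M$ be given by (4), with $\rho>0$ and $0<\lambda_+<\Lambda_+$. Let $n=1$, $r=R=\mu=0$, $\sigma=1$, and $T=3$. Then $X\mapsto\Pi(0,X)$ is not convex.*

*Proof.* Start two accounts with one dollar each. The first is fully invested in the stock on $[0,1]$ and holds cash on $[1,2]$. The second does the opposite. On $[2,3]$ each holds the largest long position allowed by (3). Their wealth processes $W^1,W^2$ are martingales, because $\theta^i/W^i$ is bounded. Every financing wealth process is a nonnegative local martingale, so $\Pi(0,W^i_T)=1$.

The cost is positively homogeneous. If it were convex, Theorem 2(b) would give a process $W$ financing $W^1_T+W^2_T$ with $W_0\le2$. The supermartingale property forces $W=W^1+W^2$, and hence $\theta=\theta^1+\theta^2$.

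With positive probability, $W^1_1<\bar W^1_1$, $\bar W^2_2>1$, and both ratios $\bar W^i_2/W^i_2$ are so close to one that only the initial margin binds at time 2. On this event,

$$\bar W_2=\max\{\bar W^1_1+1,\ W^1_1+\bar W^2_2\}<\bar W^1_2+\bar W^2_2.$$

By continuity, on some interval following time 2,

$$\Lambda_+\theta=(1-\rho)W+\rho(\bar W^1+\bar W^2)>(1-\rho)W+\rho\bar W.$$

This contradicts (3). □

## 4. OPTIMAL CONSUMPTION POLICIES

Let $M$ be given by (4). By Theorem 2(b), an investor with wealth $W_0>0$ can finance $c$ exactly when $\Pi(c,0)\le W_0$. His problem therefore has the static form

$$\max_c\ \mathrm E\int_0^T\psi_t\,u(c_t,t)\,dt\qquad\text{subject to}\qquad\Pi(c,0)\le W_0,\tag{$P_\psi$}$$

with $\Pi$ given by (7). The weight $\psi$ represents time preference or taste shocks. It ranges over the open set $\Psi\subset L^\infty(dt\times P)$ of positive processes bounded away from zero.

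The usual existence proof takes convex combinations of feasible plans, which is not justified here. The budget set is nevertheless closed, and this gives generic existence.

**THEOREM 3.** *Let $M$ be given by (4) and let $\lambda_\pm>0$. Suppose that $u$ is continuous on $[0,\infty)\times[0,T]$, strictly increasing in $c$, and satisfies $\sup_tu(c,t)/c\to0$ as $c\to\infty$. Then, for every $\psi$ in a dense $G_\delta$ subset of $\Psi$, problem $(P_\psi)$ has a unique solution, and this solution can be financed from $W_0$.*

*Proof.* See the Appendix. □

REMARK 2. Neither concavity nor a bound on risk aversion is needed. However, the theorem gives existence for weights uniformly as close to $1$ as desired, rather than for $\psi=1$ itself. It therefore complements Theorem 3 of Cuoco and Liu without containing it.

## 5. MINIMAL HEDGING COST OF A CALL OPTION

Throughout this section, $n=1$, the coefficients are constant with $\sigma>0$, and the stock $S$ pays no dividends. The plan is $c=0$ and $X=(S_T-K)^+$, with $K>0$. We write $\lambda=\lambda_+$ and $\Lambda=\Lambda_+$, and assume

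$$0<\lambda<\Lambda<1,\qquad\lambda_->0,\qquad\rho=1-\Lambda,\qquad M(W)=\bar W.$$

Financing is unaffected by an equivalent change of measure, so we work under the measure for which $\mu=R$. Then $f(x,\theta)\le Rx$ for $x\ge0$, with equality when $\theta\ge x$.

Put $q=(1-\Lambda)/\Lambda$ and $m^*=K/q$. A long position satisfies (3) exactly when $\theta\le\Theta(W,\bar W)$, where

$$\Theta(x,m)=\min\{x/\lambda,\ x+q(m\vee x)\}.$$

With a single margin $\lambda$, Broadie, Cvitanić, and Soner (1998) and Cuoco and Liu (2000) replace the call by the dominating payoff

$$b_\lambda(S)=\begin{cases}S-K&\text{if }S\ge K/(1-\lambda),\\[2pt]\dfrac{\lambda K}{1-\lambda}\Big(\dfrac{(1-\lambda)S}{K}\Big)^{1/\lambda}&\text{otherwise,}\end{cases}$$

whose cost is $\Pi_\lambda=\mathrm E[e^{-RT}b_\lambda(S_T)]$. Define $b_\Lambda$ and $\Pi_\Lambda$ likewise. With two margins the relevant payoff is

$$\hat b(S,m)=\begin{cases}b_\Lambda(S)&\text{if }m\le b_\Lambda(S),\\ z\,b_\lambda(z^{-\Lambda}S),\quad z=\min\{m/m^*,1\},&\text{if }m\ge b_\Lambda(S).\end{cases}\tag{10}$$

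The two expressions agree when $m=b_\Lambda(S)$. Differentiating (10) and using $Sb_\lambda'=\min\{b_\lambda/\lambda,\ b_\lambda+K\}$ gives

$$S\hat b_S=\min\{\Theta(\hat b,m),\ \hat b+K\}.\tag{11}$$

The second term is strictly smaller only where $\hat b=S-K$. Moreover,

$$m\hat b_m=\hat b-\Lambda S\hat b_S\in[-m,0)\qquad\text{if }b_\Lambda(S)<m<m^*,\tag{12}$$

and $\hat b_m=0$ almost everywhere else. Thus $\hat b$ is Lipschitz, decreases in $m$ from $b_\Lambda$ to $b_\lambda$, and equals $b_\lambda$ for $m\ge m^*$. Also, $\hat b(S,m)\le m$ implies $b_\Lambda(S)\le m$. Finally, for $s\ge0$,

$$\hat b(e^sS,e^sm)\ge e^s\hat b(S,m),\tag{13}$$

$$\hat b(e^sS,e^{s/\Lambda}m)=e^{s/\Lambda}\hat b(S,m)\qquad\text{if }b_\Lambda(S)\le m\le e^{-s/\Lambda}m^*.\tag{14}$$

Here (13) follows from $S\hat b_S+m\hat b_m\ge\hat b$, and (14) is read off from (10).

**THEOREM 4.** *Under the assumptions of this section, there is a unique $Y\in\mathcal S^2$ such that*

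$$Y_t=\mathrm E_t\big[e^{-R(T-t)}\,\hat b(S_T,\bar Y_T)\big].\tag{15}$$

*It is the wealth process of a cheapest hedge for the call, so the cost is $Y_0$. Moreover, $\Pi_\lambda\le Y_0<\Pi_\Lambda$, and*

$$Y_0=\Pi_\lambda\quad\text{if and only if}\quad\Pi_\lambda\ge\frac{\Lambda K}{1-\Lambda}.$$

*Proof.* Existence and uniqueness follow from Lemma 1 with $F=Rx$ and $\Phi=\hat b(S_T,\cdot)$.

*Step 1: Every hedge costs at least $Y_0$.* Let $W$ finance the call. Since $|\theta|\le CW$, the process $W$ is strictly positive. The weight $\pi=\theta/W$ is bounded and satisfies $\pi\le\chi(\log\bar W-\log W)$, where $\chi(z)=\min\{1/\lambda,1+qe^z\}$ is nondecreasing and Lipschitz. Let $\varphi(u;x,m)$ solve $\varphi'=\Theta(\varphi,m)$ with $\varphi(0)=x$.

Fix $v>0$ and $t=T-\delta$. Pass to the equivalent measure under which $w$ has drift $v/(\sigma\delta)$ on $[t,T]$, and parametrize this interval linearly by $u\in[0,v]$. Then

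$$\log W=\log W_t+\int_0^u\pi\,du'+N_u,\qquad\log S=\log S_t+u+N'_u.$$

Given $\mathcal F_t$, the second moments of $\sup|N|$ and $\sup|N'|$ under the new measure are at most $C\delta$.

Let $\Delta_u=\log W-\log\varphi(u;W_t,\bar W_t)$. Since $\varphi$ increases, $\log\bar W\le\log(\bar W_t\vee\varphi)+\bar\Delta$. Hence the derivative of $\Delta-N$ is at most $C\bar\Delta$ wherever $\Delta\ge0$. Integrating from the last zero of $\Delta$ and applying Gronwall's inequality gives $\bar\Delta_v\le2e^{Cv}\sup|N|$.

For small $\delta$, both suprema are at most $\delta^{1/4}$ with positive conditional probability. Since $W_T\ge S_T-K$ almost surely, we obtain

$$\exp(2e^{Cv}\delta^{1/4})\,\varphi(v;W_t,\bar W_t)\ge\exp(v-\delta^{1/4})S_t-K\qquad\text{a.s.}$$

Letting $\delta\to0$ gives $\varphi(v;W_T,\bar W_T)\ge e^vS_T-K$, simultaneously for all $v\ge0$ by continuity.

By (11), the function $v\mapsto\hat b(e^vS_T,\bar W_T)$ solves the same differential equation as $\varphi$ until it first equals $e^vS_T-K$, which happens at a finite $v$. Distinct solutions cannot meet, so $W_T\ge\hat b(S_T,\bar W_T)$. The drift of $W$ is at most $RW$, and Lemma 1(b) gives $W_0\ge Y_0$.

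*Step 2: Bounds on the sensitivity to the stock price.* For $m\ge0$, solve (15) on $[t,T]$ with $S_t=S$ and with $m\vee\max_{[t,T]}Y$ in place of $\bar Y_T$. Denote the initial value by $p(t,S,m)$. It is deterministic and positive, and by Lemma 1(b) it is Lipschitz in $(S,m)$, uniformly in $t$. We claim that, wherever the derivative exists,

$$p\le Sp_S\le\Theta(p,m).\tag{16}$$

Let $V$ and $V'$ be the solutions started from $(t,S,m)$ and $(t,e^sS,m)$, with $s>0$. Put $H=m\vee\max V$ and $H'=m\vee\max V'$. Both solutions are martingales after discounting. We use the following consequence of optional sampling: a continuous martingale that is positive at a stopping time stays positive through $T$ with positive conditional probability.

If $e^sV>V'$ throughout $[t,T]$, then $e^sH\ge H'$. By (13), $V'_T\ge\hat b(e^sS_T,e^sH)\ge e^sV_T$, a contradiction. Hence $V'_t\ge e^sV_t$, which proves the first inequality in (16).

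For the second, let $\zeta$ be the first time that $V\ge m$, with $\zeta=\infty$ if there is none. Put

$$a=\max\big\{e^{s/\Lambda},\ e^s+qe^{s/\Lambda}(e^s-1)\big\}=1+s/\Lambda+O(s^2).$$

Suppose that $\zeta\le T$ and $V'>aV$ throughout $[\zeta,T]$. Since $H=\max_{[\zeta,T]}V$, we have $H'\ge e^{s/\Lambda}H$. If $e^{s/\Lambda}H\le m^*$, then (14) applies, because $V_T\le H$. It gives $V'_T\le e^{s/\Lambda}V_T$, a contradiction.

Otherwise $V'_u>e^{s/\Lambda}V_u\ge m^*$ for some $u\in[\zeta,T]$. Once $V'$ has reached $m^*$, its terminal value is

$$b_\lambda(e^sS_T)\le e^sb_\lambda(S_T)+(e^s-1)K\le e^sV_T+(e^s-1)K.$$

Since $K=qm^*$, it follows that $V'_u\le e^sV_u+(e^s-1)K\le aV_u$, again a contradiction. We conclude that $V'_\zeta\le aV_\zeta$ on $\{\zeta\le T\}$.

On $\{\zeta=\infty\}$ we have $V_T=\hat b(S_T,m)$ and $V'_T\le\hat b(e^sS_T,m)$. Using (11) in this case, and $\Theta(x,m)=x/\Lambda$ for $x\ge m$ in the previous one, we obtain

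$$V'_{\zeta\wedge T}-V_{\zeta\wedge T}\le\big(s+O(s^2)\big)\,\Theta(V_{\zeta\wedge T},m),$$

with a deterministic $O(s^2)$. If $V_t\ge m$, then $\zeta=t$ and (16) follows. Otherwise $V_{\zeta\wedge T}\le m$. Because $R\ge0$, the expected discounted value of $\Theta(V_{\zeta\wedge T},m)$ is then at most $\min\{V_t/\lambda,V_t+qm\}$, and (16) follows again.

*Step 3: The replicating strategy satisfies the margin rule.* We have $Y_t=p(t,S_t,\bar Y_t)$. This follows by approximating $(S_t,\bar Y_t)$ by simple random variables and applying Lemma 1 on $[t,T]$.

Write $dY=RY\,dt+\theta\sigma\,dw$ and $\Delta_\delta w=w_{t+\delta}-w_t$. As $\delta\to0$,

$$\frac{\mathrm E_t[Y_{t+\delta}\,\Delta_\delta w]}{\sigma\delta}=\frac1\delta\,\mathrm E_t\int_t^{t+\delta}e^{R(t+\delta-u)}\theta_u\,du\ \longrightarrow\ \theta_t\qquad\text{in }L^1(dt\times P).$$

On the left, replace $Y_{t+\delta}$ by $Z^\delta_t=p(t+\delta,S_{t+\delta},\bar Y_t)$. We have $|Z^\delta_t-Y_{t+\delta}|\le C(\bar Y_{t+\delta}-\bar Y_t)$ and $\int_0^{T-\delta}(\bar Y_{t+\delta}-\bar Y_t)\,dt\le\delta\bar Y_T$. The resulting error in $L^1$ is therefore at most $C\,\mathrm E[\bar Y_T\sup_t|\Delta_\delta w|]$, which tends to zero.

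Gaussian integration by parts and (16) give

$$\mathrm E_t[Z^\delta_t]\le\frac{\mathrm E_t[Z^\delta_t\,\Delta_\delta w]}{\sigma\delta}\le\mathrm E_t[\Theta(Z^\delta_t,\bar Y_t)].$$

In the limit, $Y\le\theta\le\Theta(Y,\bar Y)$ a.e. Thus $f(Y,\theta)=RY$ and (3) holds. Since $Y_T\ge b_\lambda(S_T)\ge X$, the strategy finances the call.

*Step 4: Comparison with a single margin.* We have $b_\lambda(S_T)\le Y_T\le\hat b(S_T,Y_0)\le b_\Lambda(S_T)$, and the last inequality is strict for small $S_T$. Hence $\Pi_\lambda\le Y_0<\Pi_\Lambda$. If $\Pi_\lambda\ge m^*$, then $\bar Y_T\ge m^*$, so $Y_T=b_\lambda(S_T)$ and $Y_0=\Pi_\lambda$.

Suppose instead that $Y_0=\Pi_\lambda<m^*$. Then $Y_T=b_\lambda(S_T)$, so $Y_t$ is a continuous function of $(t,S_t)$ bounded by $S_t$. Considering stock paths that fall quickly and then remain low, the support theorem for Brownian motion gives $P(\bar Y_T<m^*)>0$. On this event, (12) gives $Y_T>b_\lambda(S_T)$, a contradiction. □

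With $\Lambda=1/2$, for example, the initial margin raises the cost of a call precisely when its cost under the maintenance margin alone is below the strike.

## 6. EXTENSIONS AND GENERALIZATIONS

Theorem 1 does not depend on the particular forms (2) and (3). Let $G$ be any progressively measurable function with the properties listed after (2). Let $M$ have $d$ components, each satisfying Assumption 1. Let $\Gamma\subset\mathbb R_+\times\mathbb R^n\times\mathbb R^d$ be any closed convex cone containing $\mathbb R_+\times\{0\}\times\mathbb R^d_+$, and let $\gamma$ take values in $\mathbb R^d_+$.

Proposition 1 remains true. To obtain the countable family, take measurable supergradients of $G$ at rational points and add the elements of a countable dense subset of the dual cone of $\Gamma$. The proof of Theorem 1 then applies without change. If $d=1$ and $M$ is given by (4), so does the proof of Theorem 2, with $\phi$ the distance to $\Gamma$. This covers margins that differ across stocks, prohibitions of short sales, and, for Theorem 1, several reference levels used together.

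## 7. CONCLUDING REMARKS

A martingale formula for hedging costs survives the separation of the two margins, provided that the rule depends on the past through wealth and a better history never tightens it. Prices of European contracts are replaced by prices of cancellable ones. We have not settled whether the cost is attained for every reference level, or whether $(P_\psi)$ has a solution for every weight when $u$ is concave. Rules that depend directly on past holdings also remain outside the analysis.

## APPENDIX

We prove Theorem 1, Lemma 1, and Theorems 2 and 3, in that order. The extraction of a portfolio from a family of supermartingale inequalities follows Cvitanić and Karatzas (1993). Taking a supremum of stochastic subsolutions is in the spirit of Bayraktar and Sîrbu (2013). Lemma 1(a) uses the continuation method of Hu and Peng (1995), and the penalization in (9) is modeled on Cvitanić et al. (1998) and Peng (1999).

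We need Mertens's decomposition in the following form (Bouchard et al. 2016, Theorem 3.1, with zero generator). Let $Z(\tau)$ be $\mathcal F_\tau$-measurable random variables, indexed by stopping times and dominated by a variable in $L^2$. Suppose that $Z(\tau)=Z(\tau')$ on $\{\tau=\tau'\}$, and that $Z(\tau)\ge\mathrm E_\tau Z(\tau')$ whenever $\tau\le\tau'$. Then

$$Z(\tau)=Z(0)+\int_0^\tau z^\top dw-A_\tau,$$

where $z$ is square integrable and $A$ is predictable and nondecreasing, though not necessarily right-continuous. A family given only on a stochastic interval is covered by extending it backward by conditional expectation and forward as a constant.

*Proof of Theorem 1.* Let $D$ denote the right-hand side of (7). Taking $y=0$ and $\eta=0$ shows that $D\ge0$.

*Step 1: $D\le\Pi$.* Let $W$ finance the plan, and fix $y\in\mathcal B(X)$ and $\eta\in\mathcal N$. Put $\tau=\inf\{t:W_t\ge y_t\}$. Then $\tau\le T$, and $W_\tau\ge y_\tau$ by right-continuity. Before $\tau$ we have $M(W)\le M(y)$, so $(W,\theta,M(y))\in\Gamma$. By (5) and (6),

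$$\xi^\eta W+\int_0^\cdot\xi^\eta\big(c-\gamma M(y)\big)\,dt,$$

stopped at $\tau$, is a local supermartingale. It is bounded below by an integrable variable, and so is a supermartingale. The expectation in (7) at this $\tau$ is therefore at most $W_0$.

From now on assume $D<\infty$, and fix $\varepsilon>0$. We build a hedge in stages, replacing the wealth history during each stage by a slightly higher step function.

*Step 2: Conditional dual values.* Let $h$ be a bounded adapted càdlàg process and $\tau$ a stopping time. Let $\mathcal Y(\tau,h)$ consist of the $y\in\mathcal B(X)$ such that $y=h$ on $[0,\tau)$ and, for some $\eta\in\mathcal N$ and some integer $k\ge0$,

$$\xi^\eta y+\int_0^\cdot\xi^\eta\big(c\wedge k-\gamma M(y)\big)\,dt$$

is a submartingale on $[\tau,T]$. Define

$$D(\tau,h)=\operatorname*{ess\,sup}_{y\in\mathcal Y(\tau,h)}y_\tau.$$

This depends only on $h$ before $\tau$. It is nonnegative, since $h1_{[0,\tau)}\in\mathcal Y(\tau,h)$. Also $D(T,h)=X$, and optional sampling gives $D(0,h)\le D$.

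Suppose that $y\in\mathcal Y(\tau,h)$, $y'\in\mathcal Y(\tau',h)$, and $E\in\mathcal F_\tau$ is contained in $\{\tau=\tau'\}$. Then $y'1_E+y1_{E^c}\in\mathcal Y(\tau,h)$: paste the two multipliers after $\tau$ and use the larger $k$. Consequently $D(\tau,h)=D(\tau',h)$ on $\{\tau=\tau'\}$. Moreover, $D(\tau,h)$ is the increasing limit of a sequence of nonnegative values $y_\tau$.

*Step 3: A dynamic programming inequality.* Let $\vartheta$ be a stopping time and $x$ a bounded $\mathcal F_\vartheta$-measurable variable. Suppose that

$$D(\vartheta,h)\le x,\qquad h=x+3\varepsilon\ \text{ on }[\vartheta,T].\tag{17}$$

Put $b=x+2\varepsilon$, and let $V(\tau)=D(\tau,h)\wedge b$ for $\tau\ge\vartheta$. Fix $\eta$ and $k$, set $g=c\wedge k-\gamma M(h)$, and choose $\delta>0$ with $\delta\|g\|_\infty\le\varepsilon$. We claim that, whenever $\vartheta\le\tau_1\le\tau_2\le\tau_1+\delta$,

$$\xi^\eta_{\tau_1}D(\tau_1,h)\ge\mathrm E_{\tau_1}\Big[\xi^\eta_{\tau_2}V(\tau_2)+\int_{\tau_1}^{\tau_2}\xi^\eta g\,dt\Big].\tag{18}$$

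Take $y\in\mathcal Y(\tau_2,h)$ with $y_{\tau_2}\ge0$. Let $\tilde y=y$ outside $[\tau_1,\tau_2)$, and on that interval put

$$\tilde y_t=\frac1{\xi^\eta_t}\,\mathrm E_t\Big[\xi^\eta_{\tau_2}(y_{\tau_2}\wedge b)+\int_t^{\tau_2}\xi^\eta g\,ds\Big].$$

Since $\xi^\eta$ is a supermartingale, $-\varepsilon\le\tilde y\le b+\varepsilon=h$ on that interval. Thus $\tilde y\le y$ everywhere, and $M(\tilde y)\le M(y)$. Before $\tau_2$ we also have $M(y)=M(h)$.

Use $\eta$ before $\tau_2$, the multiplier of $y$ afterward, and the larger truncation level. Lowering $M$ adds a nonnegative drift, because $\gamma\ge0$. Replacing $y_{\tau_2}\wedge b$ by $y_{\tau_2}$ adds a nonnegative jump. Hence $\tilde y\in\mathcal Y(\tau_1,h)$. Letting $y_{\tau_2}\uparrow D(\tau_2,h)$ proves (18).

*Step 4: One stage of the hedge.* Continue to assume (17). For $\eta=0$ and $k=0$, the right-hand side of (18) is at most $\xi^0_{\tau_1}b$, so $V(\tau_1)$ may replace $D(\tau_1,h)$ on the left. In this case $\delta$ is arbitrary. Mertens's decomposition therefore applies to $\xi^0V$. By the product rule, $V(\tau)=V_\tau$ for a process

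$$V_t=V_\vartheta+\int_\vartheta^ta_s\,ds+\int_\vartheta^t\theta_s^\top\sigma_s\,dw_s-A_t.$$

Here $\int_\vartheta^T(|a|+|\theta|^2)\,dt<\infty$, and $A$ is nondecreasing, with $A_\vartheta=0$ and zero derivative almost everywhere.

Let $\zeta=T\wedge\inf\{t\ge\vartheta:V_t\ge b\}$. On $\{\tau<\zeta\}$ we have $V_\tau=D(\tau,h)$. Iterating (18) shows that, for every $\eta$ and $k$, the process $\xi^\eta V+\int\xi^\eta g\,dt$ satisfies the supermartingale inequality between stopping times in $[\vartheta,\zeta]$. Its finite variation part is thus nonincreasing there. By (6),

$$a+c\wedge k\le rV+\theta^\top(\mu-r\mathbf 1)+\theta^\top\nu+\alpha V+\gamma M(h)\qquad\text{a.e. on }[\vartheta,\zeta).$$

Using the countable family in Proposition 1 and letting $k\to\infty$, we obtain

$$(V,\theta,M(h))\in\Gamma,\qquad a\le f(t,V,\theta)-c\qquad\text{a.e. on }[\vartheta,\zeta).$$

Let $W$ solve (1) with this $\theta$ and $W_\vartheta=x$. On $[\vartheta,\zeta]$, the difference $W-V$ solves a pathwise linear equation with a nonnegative initial value and a nondecreasing forcing term. Hence $W\ge V\ge0$ there. Put

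$$\vartheta'=T\wedge\inf\{t\ge\vartheta:|W_t-x|\ge\varepsilon\}.$$

If $\zeta<T$, then $V_\zeta=b$, because $V$ has no upward jumps from the right. In that case $W_\zeta\ge x+2\varepsilon$. Thus $\vartheta'\le\zeta$ always. Since $V_{\vartheta'}\le W_{\vartheta'}<b$, we conclude that

$$D(\vartheta',h)\le W_{\vartheta'},\qquad(W,\theta,M(h))\in\Gamma\ \text{ a.e. on }[\vartheta,\vartheta').\tag{19}$$

*Step 5: Concatenation.* Start with $\vartheta_0=0$, $W_0=D$, and $h^0=D+3\varepsilon$. Apply Step 4 repeatedly, with $\vartheta_{j+1}=\vartheta_j'$. Let $h^{j+1}$ equal $h^j$ before $\vartheta_{j+1}$ and $W_{\vartheta_{j+1}}+3\varepsilon$ from then on. Each $h^j$ is bounded, and (19) restores (17) at every stage.

Since $G\le0$, the sequence $\xi^0_{\vartheta_j}W_{\vartheta_j}$ is a nonnegative supermartingale. Hence $W_{\vartheta_j}$ converges almost surely. Each stage ending before $T$ changes wealth by $\varepsilon$, so $\vartheta_j=T$ eventually. We have therefore constructed a strategy on $[0,T]$, and (19) gives $W_T\ge X$. Moreover, $h^j\le W+4\varepsilon$ on $[0,\vartheta_{j+1})$.

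Run the same strategy from initial wealth $D+4\varepsilon$, and call the resulting wealth $W'$. Since $f$ is nondecreasing in $x$, we have $W'\ge W+4\varepsilon$. Assumption 1 gives $M(W')\ge M(h^j)$ on $[\vartheta_j,\vartheta_{j+1})$. By (19), $W'$ satisfies (3). Thus $\Pi\le D+4\varepsilon$, and $\varepsilon$ was arbitrary. □

*Proof of Lemma 1.* We first prove (b) for any solution $U$. Fix $t$ and work on $\{U_t>\bar U'_t\}$. Put $\Delta=U-U'$ and $\tau=T\wedge\inf\{s\ge t:\Delta_s\le0\}$. On $[t,\tau]$ we have $\Delta\ge0$ and $\bar U\ge\bar U'$.

The monotonicity of $\Phi$ gives $\Delta_\tau\le e$. The monotonicity of $F$ shows that the drift of $\Delta$ on $[t,\tau]$ is at least

$$F(s,U,\theta,\bar U')-F(s,U',\theta',\bar U')-e_s=\beta_s\Delta_s+\kappa_s^\top\sigma_s^\top(\theta_s-\theta'_s)-e_s.$$

Here $\beta$ and $\kappa$ are bounded processes, and $e_s=(a'_s-F(s,U',\theta',\bar U'))^+\le e$.

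Let $d\Xi=-\Xi(\beta\,ds+\kappa^\top dw)$, with $\Xi_t=1$. Then $\Xi\Delta+\int_t^\cdot\Xi_se_s\,ds$ is a local submartingale on $[t,\tau]$, dominated by an integrable variable. Optional sampling and Hölder's inequality give

$$(U_t-\bar U'_t)^+\le(1+T)\,\mathrm E_t\big[e\sup_s\Xi_s\big]\le C\big(\mathrm E_t[e^{3/2}]\big)^{2/3}.$$

By continuity the outer inequality holds for all $t$ simultaneously. Since $\sup_t(\bar U_t-\bar U'_t)^+\le\sup_t(U_t-\bar U'_t)^+$, Doob's inequality in $L^{4/3}$ proves (b).

For (a), let $s\in[0,1]$ and $h\in\mathcal S^2$, and consider (8) with $s\bar U+h$ in place of $\bar U$. Its data satisfy the hypotheses of the lemma. Applying (b) in both directions, any solutions $U^{s,h}$ and $U^{s,h'}$ satisfy

$$\|\bar U^{s,h}-\bar U^{s,h'}\|_{\mathcal S^2}\le C\|h-h'\|_{\mathcal S^2},$$

with $C$ independent of $s$. In particular, the running maximum of a solution is unique. Once it is fixed, the equation has a Lipschitz generator and square-integrable data, and so has a unique solution (Pardoux and Peng 1990). This proves uniqueness, and also existence for $s=0$.

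Suppose that solutions exist for some $s$ and all $h$. For $0<\delta\le1/(2C)$, the map $m\mapsto\bar U^{s,h+\delta m}$ is a contraction of $\mathcal S^2$. Its fixed point gives a solution for $(s+\delta,h)$. Finitely many such steps reach $s=1$. □

*Proof of Theorem 2.* Lowering $c$ while keeping $W_0$ and $\theta$ fixed raises both wealth and the mark (4). Hence the cost is nondecreasing in the plan.

*Step 1: The running maxima increase.* Put $Y^k=U^k-I^k$ and $I_t=\int_0^tc_s\,ds$. By (6), $\xi^0Y^k$ is a local supermartingale. It is dominated by an integrable variable and has a nonnegative terminal value, so it is a nonnegative supermartingale. Its drift also gives

$$k\,\mathrm E\int_0^T\xi^0\,\phi(Y^k,\theta^k,\bar U^k-I^k)\,dt\le U^k_0.\tag{20}$$

In (9) we have $F^{k+1}\le F^k$ and $\Phi^{k+1}\ge\Phi^k$. Lemma 1(b) yields $\bar U^k\le\bar U^{k+1}$. It also applies with $U'=W+I^k$ for any $W$ financing $(c^k,X^k)$. Therefore

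$$x:=\lim_kU^k_0\le\lim_k\Pi(c^k,X^k)\le\Pi(c,X).$$

It suffices to finance $(c,X)$ from $x$ when $x<\infty$. This proves (a) and (b), and (c) follows by truncating the $k$th plan of an increasing sequence at level $k$.

Let $H=\lim_k\bar U^k$. The maximal inequality for $\xi^0Y^k$ shows that the increasing sequence $\bar U^k_T$ is bounded in probability. Hence $H_T<\infty$ almost surely.

*Step 2: Passage times.* For $a\ge x$, let $\tau^k_a=\inf\{t:U^k_t>a\}$, with $\inf\emptyset=\infty$. These times decrease to the stopping time $\tau_a=\inf\{t:H_t>a\}$. On $\{\tau_a<\infty\}$, for large $k$ we have $\tau^k_a<T$ and $Y^k(\tau^k_a)=a-I^k(\tau^k_a)$. On the same event, optional sampling gives

$$(\xi^0Y^k)(\tau_a)\ge\mathrm E_{\tau_a\wedge T}\big[(\xi^0Y^k)(\tau^k_a\wedge T)\big].$$

Since $I^k\to I$ uniformly in time, the conditional Fatou lemma yields

$$\liminf_kY^k(\tau_a)\ge a-I(\tau_a)\qquad\text{on }\{\tau_a<\infty\}.\tag{21}$$

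The approximations thus reach each level at a common time in the limit. This is what allows us to average them without losing the high-water mark.

*Step 3: Passing to the limit.* Let $Q$ be the equivalent measure with density $\xi^0_T\exp(\int_0^Tr\,dt)$. For an integer $N\ge x$, the process $Z^k=\exp(-\int_0^\cdot r\,dt)Y^k$ is a $Q$-supermartingale with values in $[0,N]$ up to $\tau_N\wedge T$. Itô's formula for $(N-Z^k)^2$ gives

$$\mathrm E^Q\int_0^{\tau_N\wedge T}|\theta^k|^2dt\le CN^2.$$

Thus $(\theta^k)$ is bounded in the Hilbert space with squared norm $\sum_N2^{-N}\mathrm E^Q\int_0^{\tau_N\wedge T}|\theta|^2dt$. By Mazur's lemma, there are convex combinations $\tilde\theta^k$ of $\theta^k,\theta^{k+1},\dots$ converging in this space to some $\theta$. Since $\tau_N=\infty$ for large $N$ almost surely, $\theta$ is a strategy.

Form $\tilde Y^k$, $\tilde c^k$, and $\tilde I^k$ with the same weights. Let $W^k$ solve (1) with initial wealth $x$, strategy $\tilde\theta^k$, and consumption $\tilde c^k$. Let $W$ solve (1) with $(x,\theta,c)$. Concavity of $f$ and pathwise comparison give $W^k\ge\tilde Y^k$. By Gronwall's inequality, $W^k\to W$ uniformly in probability. Pass to a subsequence along which this convergence is almost sure and $\tilde\theta^k\to\theta$ a.e.

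Then $W_T\ge X$. By (21), $(W+I)(\tau_a)\ge a$ on $\{\tau_a<\infty\}$ for every rational $a\ge x$. Together with $W_0=x$, this gives $M(W)\ge H-I$. Finally, (20) and the convexity and monotonicity of $\phi$ imply

$$\mathrm E\int_0^T\xi^0\,\phi(W^k,\tilde\theta^k,H-\tilde I^k)\,dt\le\frac xk.$$

By Fatou's lemma, $\phi(W,\theta,H-I)=0$ a.e. Hence $W$ satisfies (3). □

*Proof of Theorem 3.* Let $\mathcal C=\{c:\Pi(c,0)\le W_0\}$ and $\mathcal U=\{u(c_\cdot,\cdot):c\in\mathcal C\}$. Positive maintenance margins give $|\theta|\le CW$, and hence $f(t,W,\theta)\le CW$. Therefore $e^{-Ct}W_t+\int_0^te^{-Cs}c_s\,ds$ is a nonnegative local supermartingale, and $\mathcal C$ is bounded in $L^1(dt\times P)$.

For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $|u(c,t)|\le C_\varepsilon+\varepsilon c$. Thus $\mathcal U$ is uniformly integrable, and its closed convex hull $\mathcal K$ is weakly compact in $L^1$.

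The set $\mathcal U$ is closed in $L^1$. Indeed, if $u(c^j,\cdot)$ converges, strict monotonicity shows that a subsequence of $c^j$ converges a.e. to some $c$ with values in $[0,\infty]$. Fatou's lemma shows that $c$ is integrable. The plans $\inf_{i\ge j}c^i$ belong to $\mathcal C$ and increase to $c$, so $c\in\mathcal C$ by Theorem 2(c).

A continuous linear functional *strongly exposes* $\mathcal K$ if all its maximizing sequences in $\mathcal K$ converge in norm to the same point. Lau (1976) proves that, for a weakly compact convex subset of a Banach space, these functionals form a dense $G_\delta$ subset of the dual.

Let $\psi\in\Psi$ be such a functional. Its suprema over $\mathcal U$ and $\mathcal K$ coincide. A maximizing sequence in $\mathcal U$ therefore converges, and its limit belongs to $\mathcal U$ and is the unique maximizer. Strict monotonicity of $u$ gives a unique optimal $c$, and Theorem 2(b) gives a strategy financing it. □
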